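\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MMSE}{MMSE}

\title{IT orderings for gamma channels: \\
a square root law and sharp comparison constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The quadratic gamma channel of Arras and Swan depends, up to scaling, on a shape $\alpha$ and a quality $r$. We ask how much quality is needed to make up for a larger shape, and we find a square root law: the channel $(\alpha,r)$ yields at least as much mutual information as the channel $(\beta,s)$ for every nonnegative input if and only if $r\ge s$ and $r/\sqrt{\alpha}\ge s/\sqrt{\beta}$. The same condition characterizes the less noisy order, although for $\alpha>\beta$ the second channel is never a degraded version of the first. More generally, we compute the best constant $C$ in the inequality $I(U;Y')\le C\,I(U;Y)$ for any two channels of Gaussian, Poisson (with positive dark current), Laguerre or gamma type, the input being nonnegative and otherwise unconstrained. The proof compares the variances of all unbiased polynomial estimators at once. As a consequence, for every nonnegative input, the mutual information of the gamma channel increases along the curves $r=c\sqrt\alpha$ to that of an additive Gaussian channel.
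\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $W=(W_x)_{x\ge0}$ and $W'=(W'_x)_{x\ge 0}$ be two \emph{channels}, that is, two Markov kernels from $[0,\infty)$ to $\mathbb R$. Given a real random variable $U$ and an input $X\ge 0$, we denote by $Y$ and $Y'$ outputs whose conditional laws given $(U,X)$ are $W_X$ and $W'_X$. We write $D(\cdot\,\|\,\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Following K\"orner and Marton \cite{KM}, $W$ is called \emph{more capable} than $W'$ if $I(X;Y')\le I(X;Y)$ for every input, and \emph{less noisy} than $W'$ if
\begin{equation}
\label{eq:eta}
I(U;Y')\le C\, I(U;Y)\quad\mbox{for every law of }(U,X)
\end{equation}
holds with $C=1$. We denote by $\eta(W,W')$ the smallest constant in \eqref{eq:eta}, with $\eta(W,W')=\infty$ if there is none. Constants of this kind are known as domination factors \cite{MP,HRS}. Finally $W'$ is a \emph{degraded} version of $W$ if $W'_x=W_x\Pi$ for all $x$, with $\Pi$ a fixed Markov kernel \cite{Bla}. Degradation implies the less noisy order, which implies the more capable order.

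These orders govern the capacities of broadcast and wiretap channels (see e.g.\ \cite{KNE,CK}). There are several characterizations of the less noisy order \cite{vD,MP,Makur}, but each of them quantifies over all input laws, so that they are hard to check on a continuous alphabet. For scalar additive Gaussian channels the difficulty does not arise, since the three orders all reduce to a comparison of signal-to-noise ratios.

In \cite{AS}, Arras and Swan introduced the quadratic gamma channel
\begin{equation}
\label{eq:AS}
X\mapsto \gamma(\alpha-1/2,\lambda)+\Big(\sqrt{rX}+\frac{N}{\sqrt{2\lambda}}\Big)^2 .
\end{equation}
Here $N$ is standard Gaussian, $\gamma(\alpha-1/2,\lambda)$ is gamma distributed with shape $\alpha-1/2$ and rate $\lambda$, and the three variables are independent. Multiplying the output by $\lambda$ changes $(\lambda,r)$ into $(1,\lambda r)$. We therefore take $\lambda=1$ and write $X_{r,\alpha}$ for the output. Arras and Swan expressed the derivative in $r$ of $I(X;X_{r,\alpha})$ through conditional expectations, in the spirit of the Gaussian formula of \cite{GSV}, and deduced that
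\begin{equation}
\label{eq:ASbound}
I(X;X_{r,\alpha})\le\alpha\log(1+r)\quad\mbox{if }X\sim\gamma(\alpha,1).
\end{equation}
The shape is held fixed in \cite{AS}. It is nevertheless a second noise parameter: raising $\alpha$ adds independent noise to \eqref{eq:AS}. This leads to a question with no Gaussian counterpart. \emph{How much quality makes up for a given increase of the shape, whatever the input?}

We show that the channel $(\alpha,r)$ is more capable than the channel $(\beta,s)$ if and only if it is less noisy, and that this happens exactly when
\begin{equation}
\label{eq:law}
r\ge s\qquad\mbox{and}\qquad \frac{r}{\sqrt\alpha}\ge\frac{s}{\sqrt\beta}.
\end{equation}
Data processing cannot explain \eqref{eq:law}: if $\alpha>\beta$ then the second channel is not a degraded version of the first, however large $r$ may be. We obtain \eqref{eq:law} from a closed formula for $\eta(W,W')$ on a three-parameter family made of the Gaussian channels, the Poisson channels with positive dark current, the Laguerre photon counting channels and the gamma channels. In suitable coordinates, the less noisy order on this family is the coordinatewise order of $\mathbb R^3$.

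The square root in \eqref{eq:law} is familiar in other forms. Given the input, $2X_{r,\alpha}$ is noncentral chi-square with $2\alpha$ degrees of freedom. The effect of additional degrees of freedom on the power of a test is studied in \cite{DGP}, and their square root is the asymptotic detection scale for the noncentrality \cite{IS}. In radar, a rule of thumb says that adding the energies of $n$ pulses gains at least a factor of about $\sqrt n$ \cite{Richards}. We know of no earlier exact statement that is valid for all shapes and all input laws. The closest result known to us is due to Kim, Nachman and El Gamal \cite{KNE}. They determined the less noisy and more capable orders for continuous-time Poisson channels with a peak constraint, where the problem reduces to binary inputs, and found ordered pairs which are not degraded.

Our proof has two parts. The first is a general principle: $W$ is less noisy than $W'$ if every polynomial estimator based on $Y'$ can be matched by one based on $Y$ which, at every input value, has the same mean and no larger variance. This is a dual form of the $\chi^2$ criterion of Makur and Polyanskiy \cite{MP}; see also Hirche \cite{Hirche} for related ``signed lifts'' between quantum channels. The second part is specific to our channels. We compute a generating function for the covariances of all polynomial estimators and factor it into two positive definite series, which can be compared separately.

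\subsection{Outline of the paper}
Section~\ref{sec:general} contains two general lemmas, which bound $\eta$ from above and from below. Section~\ref{sec:family} introduces the family of channels and the covariance formula (Proposition~\ref{prop:cov}). The constant $\eta$ is computed in Section~\ref{sec:constant} (Theorem~\ref{theo:main}). Section~\ref{sec:law} is devoted to gamma channels. There we prove the square root law (Theorem~\ref{theo:law}), the monotone convergence to the Gaussian channel, and a version of \eqref{eq:ASbound} which does not depend on $\alpha$. We also show that the law extends to the R\'enyi divergence of order $q>0$ exactly when $q\le2$.

\section{Channel comparison and estimation theory}
\label{sec:general}

We write $\mu(g)=\int g\,d\mu$ and $PW=\int W_x\,P(dx)$. For probability measures $\mu_1,\mu_0$ with densities $p_1,p_0$ with respect to a common measure, and for $0<u<1$, set
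\[
\Delta_u(\mu_1,\mu_0)=\int\frac{(p_1-p_0)^2}{up_1+(1-u)p_0}.
\]
The integrand is a Lipschitz function of $(p_1,p_0)\in[0,\infty)^2$, so $\Delta_u$ is finite and continuous for total variation. Taylor's formula for $z\log z$ gives the well-known representation
\begin{equation}
\label{eq:Drep}
D(\mu_1\|\mu_0)=\int_0^1(1-u)\,\Delta_u(\mu_1,\mu_0)\,du .
\end{equation}

We call a channel \emph{regular} if the laws $W_x$ are mutually absolutely continuous and if, for each $A>0$, there is $\delta>0$ with $\sup_{x\le A}W_x(e^{\delta|y|})<\infty$. Recall that the polynomials are dense in $L^2(\mu)$ whenever $\mu(e^{\delta|y|})<\infty$ for some $\delta>0$.

\begin{lem}
\label{lem:lift}
Let $W,W'$ be regular and let $1\le C<\infty$. Suppose that for every polynomial $g$ there is a polynomial $h$ such that
\begin{equation}
\label{eq:lift}
W_x(h)=W'_x(g)\quad\mbox{and}\quad \Var_{W_x}(h)\le C\Var_{W'_x}(g)\quad\mbox{for all }x\ge0 .
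\end{equation}
Then $\eta(W,W')\le C$ and, for all input laws $P,Q$ and all $0<u<1$,
\begin{align}
\Delta_u(PW',QW')&\le C\,\Delta_u(PW,QW),\label{eq:Delta}\\
D(PW'\|QW')&\le C\,D(PW\|QW).\label{eq:KL}
\end{align}
\end{lem}

\begin{proof}
We use the Cauchy--Schwarz argument of \cite{CR}. Suppose first that $P$ and $Q$ have compact support, and set
\[
R=uP+(1-u)Q,\qquad \psi=\frac{d(PW-QW)}{d(RW)},\qquad \psi'=\frac{d(PW'-QW')}{d(RW')} .
\]
The functions $\psi,\psi'$ are bounded, and they are centered under $RW$ and $RW'$ respectively. Their variances are $\Delta=\Delta_u(PW,QW)$ and $\Delta'=\Delta_u(PW',QW')$. Let $g,h$ be as in \eqref{eq:lift}. Since $C\ge1$, the law of total variance gives $\Var_{RW}(h)\le C\Var_{RW'}(g)$. The equality of the means gives $RW'(\psi'g)=RW(\psi h)$. Hence
\[
\big(RW'(\psi' g)\big)^2\le\Delta\Var_{RW}(h)\le C\Delta\Var_{RW'}(g).
\]
Letting $g\to\psi'$ in $L^2(RW')$ we get $(\Delta')^2\le C\Delta\Delta'$, which is \eqref{eq:Delta}.

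For general $P,Q$, condition both laws on $[0,A]$, let $A\to\infty$ and use the continuity of $\Delta_u$. Then \eqref{eq:KL} follows from \eqref{eq:Drep}. Finally \eqref{eq:KL} implies \eqref{eq:eta}, because $I(U;Y)=E[D(P^{X|U}W\|P^XW)]$.
\end{proof}

To bound $\eta$ from below we perturb a deterministic input. If $\xi=\nu_1-\nu_0$ is the difference of two finitely supported input laws and $x\ge0$, we put
\[
J_x(\xi)=\int\Big(\frac{d(\xi W)}{dW_x}\Big)^2dW_x\in[0,\infty].
\]
Here and below, a prime denotes the same object built from $W'$.

\begin{lem}
\label{lem:local}
Let $W,W'$ be regular and $0<C<\infty$. If the inequality in \eqref{eq:eta} holds whenever $X$ takes its values in $\{x\}\cup\operatorname{supp}\nu_0\cup\operatorname{supp}\nu_1$, then $J'_x(\xi)\le C J_x(\xi)$.
\end{lem}

\begin{proof}
Let $U$ be uniform on $\{0,1\}$ and, given $U=i$, let $X$ have law $P_i=(1-\varepsilon)\delta_x+\varepsilon\nu_i$. With $\bar P=(P_0+P_1)/2$, the information $I(U;Y)$ is the average of the two quantities $D(P_iW\|\bar PW)$. By \eqref{eq:Drep},
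\[
D(P_iW\|\bar PW)=\frac{\varepsilon^2}{4}\int_0^1(1-u)\int\frac{(d(\xi W)/dW_x)^2}{1-\varepsilon+\varepsilon w_{i,u}}\,dW_x\,du ,
\]
where $w_{i,u}$ is a probability density with respect to $W_x$ which does not depend on $\varepsilon$. The denominator is at least $1-\varepsilon$ and tends to $1$. Together with Fatou's lemma this gives $\varepsilon^{-2}I(U;Y)\to J_x(\xi)/8$ as $\varepsilon\to0$. The same holds for $W'$.
\end{proof}

\section{The quadratic gamma channel and its relatives}
\label{sec:family}

The moment generating function of the output of \eqref{eq:AS} is (see \cite{AS})
\begin{equation}
\label{eq:mgf}
E\big[e^{tX_{r,\alpha}}\mid X=x\big]=(1-t)^{-\alpha}\exp\Big(\frac{rxt}{1-t}\Big),\qquad t<1 .
\end{equation}
Thus the output is the sum of a $\gamma(\alpha,1)$ variable and of a Poisson$(rx)$ number of standard exponential variables, all independent. We use this description to define the gamma channel $(\alpha,r)$ for every $\alpha>0$.

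\begin{defi}[The family $\mathcal F$]
The family $\mathcal F$ consists of the following channels, where $\alpha,r,\theta,d,v$ are positive. To each of them we attach the numbers $\sigma,\tau,v$ shown in the table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c|c}
type & output & $\sigma$ & $\tau$ & $v$\\ \hline
Gaussian & $X+\sqrt v\,N$ & $0$ & $0$ & $v$\\
Poisson & $\mathrm{Poisson}(\theta X+d)$ & $0$ & $1/\theta$ & $d/\theta^2$\\
Laguerre & $\mathrm{Poisson}(\theta X_{r,\alpha})$ & $1/r$ & $(1+\theta)/(\theta r)$ & $\alpha\sigma\tau$\\
gamma & $X_{r,\alpha}$ & $1/r$ & $1/r$ & $\alpha\sigma\tau$
\end{tabular}
\end{center}
We also set $\kappa=\sigma\tau$ and $\pi_n=\prod_{k=0}^{n-1}(v+k\kappa)$, with $\pi_0=1$.
\end{defi}

The Laguerre channel models the photon count of a coherent signal in thermal noise \cite{Lachs}. A channel of $\mathcal F$ is determined by $(\tau,\kappa,v)$, and all triples with $\tau\ge0$, $0\le\kappa\le\tau^2$ and $v>0$ occur. All these channels are regular.

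If $\tau>0$ then $W_x$ is the law of
\begin{equation}
\label{eq:cp}
Y_0+T_1+\dots+T_K,\qquad Y_0\sim W_0,\quad K\sim\mathrm{Poisson}(x/\tau),
\end{equation}
where all variables are independent, $Y_0\ge0$, and the $T_i$ are strictly positive with a common law which does not depend on $x$. This is clear for the Poisson and gamma types. For the Laguerre type, each exponential summand of $X_{r,\alpha}$ produces a nonzero count with probability $\theta/(1+\theta)$, and $r\theta/(1+\theta)=1/\tau$.

For $a$ close to $0$ we define
\[
e_a(y)=\begin{cases}
e^{ay-va^2/2}&\mbox{(Gaussian)},\\[2pt]
e^{-va/\tau}(1+\tau a)^y&\mbox{(Poisson)},\\[2pt]
(1+\sigma a)^{-\alpha}\big(\frac{1+\tau a}{1+\sigma a}\big)^y&\mbox{(Laguerre)},\\[2pt]
(1+\sigma a)^{-\alpha}\exp\big(\frac{\sigma a y}{1+\sigma a}\big)&\mbox{(gamma)},
\end{cases}
\qquad e_a(y)=\sum_{n\ge0}h_n(y)\frac{a^n}{n!}.
\]
In each case $\log e_a(y)$ is affine in $y$, and the coefficient of $y$ has a simple zero at $a=0$. Hence $h_n$ is a polynomial of degree exactly $n$. Up to normalization these are the classical Hermite, Charlier, Meixner and Laguerre polynomials \cite{Meixner}. We need their covariances under every $W_x$.

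\begin{prop}
\label{prop:cov}
Let $W\in\mathcal F$ and $x\ge0$. Then $W_x(h_n)=x^n$ for all $n$ and, for $a,b$ close to $0$,
\begin{equation}
\label{eq:cov}
V_x(a,b):=\sum_{m,n\ge0}\Cov_{W_x}(h_m,h_n)\frac{a^mb^n}{m!\,n!}=e^{x(a+b)}\big(F\,e^{xH}-1\big),
\end{equation}
where
\begin{equation}
\label{eq:FH}
F=\sum_{n\ge0}\pi_n\frac{(ab)^n}{n!},\qquad H=\frac{ab\,\big(\sigma+\tau+\kappa(a+b)\big)}{1-\kappa ab}.
\end{equation}
Moreover the $h_n$ are orthogonal in $L^2(W_0)$, with $W_0(h_n^2)=n!\,\pi_n$, and
\begin{equation}
\label{eq:LR}
\Lambda_x:=\frac{dW_x}{dW_0}=\sum_{n\ge0}\frac{x^n}{n!\,\pi_n}\,h_n\quad\mbox{in }L^2(W_0).
\end{equation}
\end{prop}

\begin{rem}
Thus $h_n$ is an unbiased estimator of $x^n$. For $n=1$, formula \eqref{eq:cov} gives
\begin{equation}
\label{eq:var1}
\Var_{W_x}(h_1)=v+(\sigma+\tau)x .
\end{equation}
For the gamma channel this equals $\alpha/r^2+2x/r$. Condition \eqref{eq:law} therefore says that the two affine unbiased estimators of $x$ have ordered variances at every $x\ge 0$. We shall see that, for gamma channels, this forces the same ordering in all degrees.
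\end{rem}

\begin{proof}
We claim that
\begin{equation}
\label{eq:prod}
W_x(e_ae_b)=F\,e^{x(a+b+H)} .
\end{equation}
For the Gaussian and Poisson types, the usual generating functions give $W_x(e_ae_b)=\exp(vab+x(a+b+\tau ab))$, which is \eqref{eq:prod} with $\sigma=\kappa=0$. For the two other types put
\[
w=\frac{\sigma\big(a+b+(\sigma+\tau)ab\big)}{(1+\sigma a)(1+\sigma b)},\qquad\mbox{so that}\qquad 1-w=\frac{1-\kappa ab}{(1+\sigma a)(1+\sigma b)} .
\]
Then
\[
W_x(e_ae_b)=(1+\sigma a)^{-\alpha}(1+\sigma b)^{-\alpha}\,E\big[e^{wX_{r,\alpha}}\mid X=x\big].
\]
This is immediate for the gamma type, where $\sigma=\tau$. For the Laguerre type it follows from $E[z^Y\mid X_{r,\alpha}]=e^{\theta(z-1)X_{r,\alpha}}$ and $\theta=\sigma/(\tau-\sigma)$. By \eqref{eq:mgf} and $r\sigma=1$ we get
\[
W_x(e_ae_b)=(1-\kappa ab)^{-\alpha}\exp\Big(x\,\frac{a+b+(\sigma+\tau)ab}{1-\kappa ab}\Big),
\]
which is \eqref{eq:prod} because $v=\alpha\kappa$.

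Taking $b=0$ gives $W_x(e_a)=e^{ax}$. Since $W_x$ has an exponential moment, we may differentiate under the integral sign at $a=b=0$. This yields $W_x(h_n)=x^n$ and \eqref{eq:cov}, and the case $x=0$ of \eqref{eq:prod} yields the orthogonality relations.

The series in \eqref{eq:LR} converges in $L^2(W_0)$ because $\pi_n\ge v^n$. By the Cauchy--Schwarz inequality, its sum is the density of a signed measure with an exponential moment. This measure gives $h_n$ the integral $x^n$, so it has the same moments as $W_x$. Both Fourier transforms being analytic in a strip, the two measures are equal.
\end{proof}

\section{The comparison constant}
\label{sec:constant}

\begin{theo}
\label{theo:main}
Let $W,W'\in\mathcal F$ have parameters $(\tau,\kappa,v)$ and $(\tau',\kappa',v')$. Then
\begin{equation}
\label{eq:main}
\eta(W,W')=\begin{cases}
\displaystyle\sup_{n\ge0}\ \prod_{k=0}^{n-1}\frac{v+k\kappa}{v'+k\kappa'}&\mbox{if }\tau\le\tau',\\[10pt]
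\infty&\mbox{if }\tau>\tau',
\end{cases}
\end{equation}
where the empty product is $1$. When this number is finite, \eqref{eq:Delta} and \eqref{eq:KL} hold with $C=\eta(W,W')$. In particular $W$ is less noisy than $W'$ if and only if
\begin{equation}
\label{eq:order}
\tau\le\tau',\qquad\kappa\le\kappa',\qquad v\le v' .
\end{equation}
\end{theo}

\begin{rem}
Since \eqref{eq:KL} implies \eqref{eq:eta}, the number \eqref{eq:main} is also the best constant for relative entropy. No moment assumption is made on the inputs. For two Poisson channels, \eqref{eq:order} is the condition obtained by letting the peak constraint tend to infinity in \cite[Theorem 1]{KNE}, and we claim no novelty for the order in that case.
\end{rem}

The products in \eqref{eq:main} are the ratios $\pi_n/\pi'_n$. They are unbounded if $\kappa>\kappa'$, and $\pi_1/\pi'_1=v/v'$. Hence \eqref{eq:order} follows from \eqref{eq:main}, whose two halves we now prove.

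\subsection{The upper bound}

For a real formal power series $\Phi=\sum_{m,n}\phi_{mn}a^mb^n$, we write $\Phi\succeq0$ if all the matrices $(\phi_{mn})_{m,n\le M}$ are symmetric and positive semidefinite. Equivalently, for each $M$, the series $\Phi$ agrees modulo $a^{M+1}$ and $b^{M+1}$ with a finite sum $\sum_if_i(a)f_i(b)$. This property is therefore preserved by sums, products and coefficientwise limits. We write $\Phi\preceq\Phi'$ if $\Phi'-\Phi\succeq0$. From $\Phi'\Psi'-\Phi\Psi=(\Phi'-\Phi)\Psi'+\Phi(\Psi'-\Psi)$ we get
\begin{equation}
\label{eq:schur}
0\preceq\Phi\preceq\Phi'\ \mbox{ and }\ 0\preceq\Psi\preceq\Psi'\quad\Longrightarrow\quad 0\preceq\Phi\Psi\preceq\Phi'\Psi' .
\end{equation}

\begin{lem}
\label{lem:H}
If $\tau\le\tau'$ and $\kappa\le\kappa'$ then $0\preceq H\preceq H'$.
\end{lem}

\begin{proof}
From \eqref{eq:FH} and $\kappa=\sigma\tau$,
\begin{equation}
\label{eq:sos}
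\begin{split}
H&=\tau ab+\frac{\sigma ab(1+\tau a)(1+\tau b)}{1-\sigma\tau ab}\\
&=\tau ab+\sum_{k\ge1}\sigma^k\tau^{k-1}\,a^k(1+\tau a)\,b^k(1+\tau b).
\end{split}
\end{equation}
Hence $H\succeq0$ and $H'\succeq0$. If $\tau=0$ then $H=0$ and we are done. Otherwise let $H''$ be the series with parameters $\tau''=\tau'$ and $\kappa''=\kappa$, so that $\sigma''=\kappa/\tau'\le\sigma'$. By \eqref{eq:FH} and $\kappa\le\tau^2\le\tau\tau'$,
\[
H''-H=(\tau'-\tau)\Big(1-\frac{\kappa}{\tau\tau'}\Big)\frac{ab}{1-\kappa ab}\succeq0 .
\]
For fixed $\tau$, the weights $\sigma^k\tau^{k-1}$ in \eqref{eq:sos} increase with $\sigma$. Thus $H'-H''\succeq0$.
\end{proof}

Suppose now that $\tau\le\tau'$ and that $C=\sup_{n\ge0}\pi_n/\pi'_n$ is finite. Then $C\ge1$ and $\kappa\le\kappa'$. The definition of $C$ gives
\[
0\preceq F-1\preceq C(F'-1).
\]
For $x\ge0$, Lemma~\ref{lem:H} and \eqref{eq:schur}, applied to each power of $H$, give
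\[
0\preceq e^{xH}-1\preceq e^{xH'}-1 .
\]
Using \eqref{eq:schur} once more, together with $C\ge1$, we obtain
\begin{align*}
Fe^{xH}-1&=(F-1)e^{xH}+(e^{xH}-1)\\
&\preceq C(F'-1)e^{xH'}+C(e^{xH'}-1)=C\big(F'e^{xH'}-1\big).
\end{align*}
Multiplying by $e^{xa}e^{xb}\succeq0$ we conclude that $V_x\preceq C\,V'_x$ for every $x\ge0$.

Any polynomial can be written as a finite sum $g=\sum_ng_nh'_n$. Put $h=\sum_ng_nh_n$. By Proposition~\ref{prop:cov}, $W_x(h)=\sum_n g_nx^n=W'_x(g)$. Testing $V_x\preceq CV'_x$ on the vector $(n!\,g_n)_n$ gives $\Var_{W_x}(h)\le C\Var_{W'_x}(g)$. Lemma~\ref{lem:lift} now yields $\eta(W,W')\le C$, as well as \eqref{eq:Delta} and \eqref{eq:KL}.

\subsection{The lower bound}
\label{sec:lower}

Suppose that \eqref{eq:eta} holds with a finite constant $C$. We must show that $C\ge\pi_n/\pi'_n$ for all $n\ge0$ and that $\tau\le\tau'$.

\medskip
\noindent\emph{Step 1: $n=0$.} Let $U$ be uniform on $\{0,1\}$ and $X=xU$. By \eqref{eq:var1} and Chebyshev's inequality, comparing $h'_1(Y')$ with $x/2$ recovers $U$ with error probability $O(1/x)$ as $x\to\infty$. By Fano's inequality $I(U;Y')\to\log2$, whereas $I(U;Y)\le\log2$. Hence $C\ge1$.

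\medskip
\noindent\emph{Step 2: $n\ge1$.} For $t>0$ consider the finite difference
\[
\xi_t=2^{1-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\delta_{jt},
\]
whose positive and negative parts are probability measures. Its $k$-th moment is $m_kt^k$, where $m_k=0$ for $k<n$, $m_n=2^{1-n}n!$ and $|m_k|\le2n^k$. By \eqref{eq:LR} and $\pi_k\ge v^k$,
\[
J_0(\xi_t)=\sum_{k\ge n}\frac{m_k^2t^{2k}}{k!\,\pi_k}\sim\frac{m_n^2t^{2n}}{n!\,\pi_n}\qquad(t\to0),
\]
and similarly for $W'$. Lemma~\ref{lem:local} gives $C\ge\pi_n/\pi'_n$. This step only uses inputs in an arbitrarily small neighbourhood of $0$.

\medskip
\noindent\emph{Step 3: $\tau\le\tau'$.} Suppose that $\tau>\tau'$ and take $\xi=\delta_0-\delta_x$. The event $K=0$ in \eqref{eq:cp} shows that $W_x\ge e^{-x/\tau}W_0$, so that
\begin{equation}
\label{eq:chi}
1+J_x(\xi)=\int\frac{dW_0}{dW_x}\,dW_0\le e^{x/\tau}.
\end{equation}
If $\tau'=0$ then $1+J'_x(\xi)=e^{x^2/v'}$. If $\tau'>0$ then, for every $t>0$, the Cauchy--Schwarz inequality and \eqref{eq:cp} give
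\[
1+J'_x(\xi)\ge\frac{W'_0(e^{-ty})^2}{W'_x(e^{-2ty})}\ge W'_0(e^{-ty})^2\exp\Big(\frac{x}{\tau'}\big(1-E[e^{-2tT'_1}]\big)\Big).
\]
Since $T'_1>0$, we can fix $t$ so large that $(1-E[e^{-2tT'_1}])/\tau'>1/\tau$. In both cases $J'_x(\xi)/J_x(\xi)\to\infty$ as $x\to\infty$, which contradicts Lemma~\ref{lem:local}. This completes the proof of Theorem~\ref{theo:main}.\qed

\section{The square root law}
\label{sec:law}

We return to gamma channels. We write $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$ and $\MMSE(Z,Y)=E[(Z-E[Z\mid Y])^2]$.

\begin{theo}[Square root law]
\label{theo:law}
Let $\alpha,\beta,r,s>0$ and let $W,W'$ be the gamma channels $(\alpha,r)$ and $(\beta,s)$. Then
\begin{equation}
\label{eq:etagamma}
\eta(W,W')=\sup_{n\ge0}\Big(\frac sr\Big)^{2n}\frac{(\alpha)_n}{(\beta)_n},
\end{equation}
and the following statements are equivalent.
\begin{itemize}
\item[(i)] $r\ge s$ and $r/\sqrt\alpha\ge s/\sqrt\beta$.
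\item[(ii)] $W$ is less noisy than $W'$.
\item[(iii)] There is $A>0$ such that $I(U;Y')\le I(U;Y)$ whenever $0\le X\le A$.
\item[(iv)] $W$ is more capable than $W'$.
\item[(v)] $\MMSE(f(X),Y)\le\MMSE(f(X),Y')$ for every input $X\ge0$ and every $f$ with $E[f(X)^2]<\infty$.
\end{itemize}
On the other hand, $W'$ is a degraded version of $W$ if and only if $r\ge s$ and $\alpha\le\beta$.
\end{theo}

\begin{rem}
Fix an input and put $I(\alpha,r)=I(X;X_{r,\alpha})$. At every point where this function is differentiable, the theorem gives
\[
0\le-2\alpha\,\partial_\alpha I\le r\,\partial_rI .
\]
The derivative in the shape is thus controlled by the derivative computed in \cite{AS}.
\end{rem}

\begin{proof}
Here $(\tau,\kappa,v)=(1/r,1/r^2,\alpha/r^2)$ and $\pi_n=(\alpha)_nr^{-2n}$. The supremum in \eqref{eq:etagamma} is infinite when $r<s$. Thus Theorem~\ref{theo:main} gives \eqref{eq:etagamma} and the equivalence of (i) and (ii). Clearly (ii) implies (iii) and (iv). By Step~2 of Section~\ref{sec:lower}, (iii) implies that the supremum in \eqref{eq:etagamma} equals $1$, hence (ii).

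\medskip
\noindent\emph{(iv) implies (i).} For the input law $\varepsilon\delta_0+(1-\varepsilon)\delta_x$ we have
\[
I(X;Y)=\varepsilon D(W_0\|W_x)-D\big(\varepsilon W_0+(1-\varepsilon)W_x\,\|\,W_x\big).
\]
The last divergence is at most the corresponding $\chi^2$ divergence $\varepsilon^2J_x(\delta_0-\delta_x)$, which is $O(\varepsilon^2)$ by \eqref{eq:chi}. So (iv) implies $D(W_0\|W_x)\ge D(W'_0\|W'_x)$ for all $x>0$. The Poisson mixture description of the channel gives
\begin{equation}
\label{eq:S}
\Lambda_x(y)=e^{-rx}S_\alpha(rxy),\qquad S_\alpha(z)=\sum_{k\ge0}\frac{z^k}{k!\,(\alpha)_k}.
\end{equation}
Therefore $D(W_0\|W_x)=rx-E[\log S_\alpha(rxG)]$ with $G\sim\gamma(\alpha,1)$. From $(\alpha)_k\ge\min(\alpha,1)^kk!$ we get
\begin{equation}
\label{eq:Sbound}
0\le\log S_\alpha(z)\le2\sqrt{z/\min(\alpha,1)},\qquad z\ge0 .
\end{equation}
Hence $D(W_0\|W_x)\sim rx$ as $x\to\infty$, and $r\ge s$ follows. Next, by \eqref{eq:S} and \eqref{eq:Sbound},
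\[
\log S_\alpha(z)=\frac z\alpha-\frac{z^2}{2\alpha^2(\alpha+1)}+O(z^3)\quad\mbox{uniformly in }z\ge0 .
\]
Hence $D(W_0\|W_x)=r^2x^2/(2\alpha)+O(x^3)$ as $x\to0$, and $r^2/\alpha\ge s^2/\beta$ follows.

\medskip
\noindent\emph{(v) implies (ii), and (i) implies (v).} Let $X$ have law $R=uP+(1-u)Q$ and let $f=d(P-Q)/dR$. Then $E[f(X)\mid Y]=\psi(Y)$, with $\psi$ as in the proof of Lemma~\ref{lem:lift}. Therefore
\[
\MMSE(f(X),Y)=R(f^2)-\Delta_u(PW,QW).
\]
So (v) implies \eqref{eq:Delta} with $C=1$, hence \eqref{eq:KL} and (ii). Conversely, under (i), inequality \eqref{eq:Delta} holds with $C=1$. Given any input law $R$, every centered $f$ with $|f|\le2$ is of the above form, with $u=1/2$, $P=(1+f/2)R$ and $Q=(1-f/2)R$. This proves (v) for such $f$. The general case follows by affine changes of $f$ and approximation in $L^2(R)$.

\medskip
\noindent\emph{Degradation.} Adding an independent gamma variable to the output raises the shape. By \eqref{eq:mgf}, feeding $X_{r,\alpha}$ into the gamma channel $(\alpha,\rho)$ and dividing by $1+\rho$ produces the channel $(\alpha,r\rho/(1+\rho))$. The conditions $r\ge s$ and $\alpha\le\beta$ are thus sufficient.

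Conversely, let $W'=W\Pi$. Then (ii) holds, so $r\ge s$. To compare the shapes we use a classical argument on Lancaster expansions (see \cite{Griffiths,TT}). Let $Y\sim W_0$ and let $Y'$ be obtained from $Y$ through $\Pi$. Then $E[\Lambda_x(Y)\mid Y']=\Lambda'_x(Y')$ for all $x\ge0$. Identifying coefficients in \eqref{eq:LR} gives
\[
E[h_n(Y)\mid Y']=\frac{\pi_n}{\pi'_n}\,h'_n(Y').
\]
By \eqref{eq:var1}, the polynomials $h_1^2$ and $h_2+(\sigma+\tau)h_1+v$ have the same mean under every $W_x$, so they are equal. The analogous identity holds for $W'$. It follows that $\Var(h_1(Y)\mid Y')$ is a polynomial of degree at most two in $h'_1(Y')$, whose quadratic coefficient is $\pi_2/\pi'_2-(\pi_1/\pi'_1)^2$. Since $h'_1(Y')$ is unbounded, this coefficient is nonnegative. This reads $(\alpha+1)/(\beta+1)\ge\alpha/\beta$, that is, $\alpha\le\beta$.
\end{proof}

\begin{exa}
Send the same input $n\ge2$ times, independently, through the channel $(\alpha,r)$, and keep only the sum of the outputs. By \eqref{eq:mgf} this is the channel $(n\alpha,nr)$. It yields, for every input, at least as much mutual information as one use of the channel $(\alpha,s)$ if and only if $s\le\sqrt n\,r$. This is an exact form of the radar rule recalled in the introduction. Yet for no $s>0$ can the channel $(\alpha,s)$ be simulated from the sum.
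\end{exa}

\subsection{Monotone convergence to the Gaussian channel}

\begin{prop}
\label{prop:gauss}
Let $X\ge0$ be any input and let $c>0$. The function $\alpha\mapsto I(X;X_{c\sqrt\alpha,\alpha})$ is nondecreasing on $(0,\infty)$, and it tends to $I(X;cX+N)\in[0,\infty]$ as $\alpha\to\infty$. In particular, if $X$ has finite variance then, for all $\alpha,r>0$,
\begin{equation}
\label{eq:bound}
I(X;X_{r,\alpha})\le I\Big(X;\frac{r}{\sqrt\alpha}X+N\Big)\le\frac12\log\Big(1+\frac{r^2\Var(X)}{\alpha}\Big).
\end{equation}
\end{prop}

\begin{proof}
Monotonicity follows from Theorem~\ref{theo:law}. The gamma channel $(\alpha,c\sqrt\alpha)$ has $v=1/c^2$, so by \eqref{eq:order} the Gaussian channel with $v=1/c^2$ is less noisy. Hence the limit is at most $I(X;cX+N)$.

By \eqref{eq:mgf}, conditionally on $X=x$, the variable $Z_\alpha=(X_{c\sqrt\alpha,\alpha}-\alpha)/\sqrt\alpha$ has cumulant generating function
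\[
-\alpha\log\Big(1-\frac{t}{\sqrt\alpha}\Big)-t\sqrt\alpha+\frac{cxt}{1-t/\sqrt\alpha}\ \longrightarrow\ \frac{t^2}2+cxt .
\]
Thus $(X,Z_\alpha)$ converges in law to $(X,cX+N)$. The lower semicontinuity of mutual information gives the reverse inequality. The last bound in \eqref{eq:bound} is the capacity of the Gaussian channel.
\end{proof}

For $X\sim\gamma(\alpha,1)$, inequality \eqref{eq:bound} becomes
\[
I(X;X_{r,\alpha})\le\frac12\log(1+r^2).
\]
This bound does not depend on the shape, and for $\alpha\ge1$ it is smaller than \eqref{eq:ASbound} at every $r>0$.

\subsection{R\'enyi divergences}

For mutually absolutely continuous laws and $q>0$, $q\neq1$, let
\[
D_q(\mu_1\|\mu_0)=\frac1{q-1}\log\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^qd\mu_0 ,
\]
and let $D_1=D$. The first part of the next result reflects the general link between the less noisy order and operator convex divergences \cite[Theorem 3.1]{Makur}. We include a direct proof.

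\begin{prop}
\label{prop:renyi}
Let $W,W'$ be the gamma channels $(\alpha,r)$ and $(\beta,s)$.
\begin{itemize}
\item If \eqref{eq:law} holds and $0<q\le2$, then $D_q(PW'\|QW')\le D_q(PW\|QW)$ for all input laws $P,Q$.
\item If $\alpha>\beta$, $r/\sqrt\alpha=s/\sqrt\beta$ and $q>2$, then $D_q(W'_x\|W'_0)>D_q(W_x\|W_0)$ for all sufficiently small $x>0$.
\end{itemize}
\end{prop}

\begin{proof}
Under \eqref{eq:law}, both \eqref{eq:Delta} and \eqref{eq:KL} hold with $C=1$, which settles $q=1$. For $0<q<2$, $q\ne1$ and $z>0$, we have
\[
\frac{z^q-1-q(z-1)}{q(q-1)}=\frac{1}{2B(2-q,1+q)}\int_0^1u^{1-q}(1-u)^q\,\frac{(z-1)^2}{uz+1-u}\,du ,
\]
with $B$ the beta function. Indeed both sides are analytic on $(0,\infty)$, and both have the expansion $\frac12\sum_{k\ge0}(-1)^k\frac{(2-q)_k}{(3)_k}(z-1)^{k+2}$ at $z=1$. Thus $D_q$ is an increasing function of a positive mixture of the $\Delta_u$, and \eqref{eq:Delta} applies. For $q=2$, use the fact that $(1-u)\Delta_u$ increases to $e^{D_2}-1$ as $u\downarrow0$.

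Now let $q>2$ and $c=r/\sqrt\alpha=s/\sqrt\beta$. By \eqref{eq:S}, \eqref{eq:Sbound} and $\frac{d}{dz}S_\alpha=S_{\alpha+1}/\alpha$, we have $\Lambda_x(y)=1+rx(y-\alpha)/\alpha+O(x^2)$ in every $L^p(W_0)$, $p<\infty$, as $x\to0$. The third central moment of $\gamma(\alpha,1)$ is $2\alpha$, so
\[
W_0\big((\Lambda_x-1)^3\big)=\frac{2c^3x^3}{\sqrt\alpha}+O(x^4).
\]
Moreover $W_0((\Lambda_x-1)^2)=c^2x^2+O(x^4)$ by \eqref{eq:LR}. On $[0,\infty)$, the remainder of the third order Taylor expansion of $z^q$ at $1$ is $O(|z-1|^4+|z-1|^{q+4})$. Consequently
\[
W_0(\Lambda_x^q)=1+\binom q2c^2x^2+\binom q3\frac{2c^3x^3}{\sqrt\alpha}+O(x^4).
\]
The same expansion holds for $W'$ with $\beta$ in place of $\alpha$. Since $\binom q3>0$ and $\beta<\alpha$, the claim follows.
\end{proof}

\begin{rem}
We leave two questions open.
\begin{itemize}
\item The more capable and less noisy orders agree on gamma channels. We have not determined the more capable order on the whole of $\mathcal F$.
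\item The matrix analogue of \eqref{eq:AS} is the noncentral Wishart channel. What is the exact trade-off between its number of degrees of freedom and its quality?
\end{itemize}
\end{rem}

\end{document}
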